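# Synthetic Control with Surrogates and One Pre-Treatment Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synthetic control method learns a counterfactual from a long pre-treatment record. Liu, Tchetgen Tchetgen and Varjão observed that, in a linear model, pure surrogates of the causal effect can make this record unnecessary. We show that in a large panel one pre-treatment period suffices even when the model is nonparametric, every surrogate is contaminated and no proxies are available. The main requirements are that the effect sets in gradually and that the surrogates respond to it nonlinearly. Under a second curvature condition, unaffected donors are not needed either. With $n$ series, $T$ periods, $K$ effect factors and smoothness $s$, we estimate the effect in every period, and the average treatment effect on the treated (ATT), with mean squared error of order $T^{-2s/(2s+K)}+(\log T)/n$. This is minimax optimal up to the logarithm, and the first term cannot be improved even by observing all latent factors. The factors may be nonstationary and mutually dependent. The key step is a rigidity inequality: any smooth additive model that nearly reproduces the panel recovers its untreated and causal components, up to constants, with an error proportional to the misfit. We also give confidence intervals for the ATT and show that identification fails when contaminated surrogates respond linearly.

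## 1 Introduction

The synthetic control method (Abadie and Gardeazabal, 2003; Abadie et al., 2010) evaluates an intervention on a single unit by learning, before the intervention, how that unit relates to unaffected donors. It needs a long pre-treatment period whose latent conditions remain informative afterwards. A new product, a sudden crisis or a long evaluation horizon can make this unrealistic (Abadie, 2021).

Liu, Tchetgen Tchetgen and Varjão (2023) proposed a different source of information. They give the causal effect its own factor model and bring in *surrogates*, which are series driven by the effect factors. They then note that post-treatment data alone can identify the effect. That finding concerns a linear model with unaffected donors, two sets of proxies, and *pure* surrogates, which do not load on the confounding factors. In practice surrogates are other affected outcomes and are therefore *contaminated* by those factors. For this case Liu et al. return to pre-treatment moment conditions. Their nonparametric extension gives moment conditions but no uniqueness result or rate. This leaves open whether surrogates can replace the pre-treatment record in a realistic model.

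We show that they can. Suppose the untreated outcomes of $n$ series are unknown smooth functions of $F$ latent factors, and their causal effects are unknown smooth functions of $K$ further latent factors. From one pre-treatment period, we estimate the whole effect path of a target unit with mean squared error of order

$$T^{-2s/(2s+K)}+\frac{\log T}{n},$$

provided that the factor path fills its range finely enough. For random designs, $F<2s$ suffices. The first term is the optimal rate for an analyst who observes both sets of factors, and it does not involve the number of confounders. The second term is unavoidable apart from its logarithm.

The mechanism is geometric. Up to noise, the panel lies on the sum of a manifold of untreated outcomes and a manifold of effects. If the effect manifold is flat, a confounder can slide the panel along it undetected. If it is curved, such a shift is visible. Post-treatment data then determine the two summands up to a constant, and the pre-treatment cross-section marks the point where the effect is zero. Curvature is a second derivative, so one might expect to pay the slow rate of estimating second derivatives. Our main technical result, Theorem 3.1, shows that there is no such loss. It also shows that small departures from the model cause only proportionally small errors.

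These gains have a cost. We need many series, whereas Liu et al. work with a fixed number. To recover the level of the effect, and not only its changes, we also need a gradual onset. Theorem 3.4 and Section 4.2 show that neither requirement can be dropped.

Our result differs from existing panel methods in the data it requires. Proximal synthetic controls (Shi et al., 2021; Qiu et al., 2024) and estimators for nonparametric factor models (Feng, 2020; Athey and Imbens, 2025) use unaffected units and a growing number of untreated periods. So do Bai and Wang (2026), who model both potential outcomes by factors. Seya and Murakami (2026) handle targets with no history by borrowing from other targets that have one. Under unknown interference, Wei (2026) obtains partial identification.

The closest mathematical antecedent is the identifiability theorem for additive decoders of Lachapelle et al. (2023), generalized by Matthes et al. (2026). These papers use second derivatives to identify latent blocks under exact, noiseless reconstruction. Step 1 of Appendix A.3 follows their idea. The uniqueness question goes back to Lie's translation surfaces (see Little, 1983), and the use of nonlinearity to identify shifts is familiar from shape-invariant regression (Härdle and Marron, 1990; Blundell et al., 2007). Buchholz and Schölkopf (2024) prove approximate identifiability for a different class, nearly isometric maps. To our knowledge, the Lipschitz bound for additive models and the causal estimation results below are new. The last step of our estimator uses minimax linear weights (Donoho, 1994), and its analysis uses marginal integration (Linton and Nielsen, 1995).

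Section 2 gives the model. Section 3 states the main results, and Section 4 treats inference and two further extensions. Section 5 concludes. The longer proofs are in the appendices.

## 2 Setup and Notation

For $t=1,\dots,T$ we observe the target outcome $Y_t$ and a vector $V_t\in\mathbb R^n$ of other series. The intervention occurs after period $T_0=1$. Untreated outcomes are driven by factors $\lambda_t\in\mathbb R^F$ and causal effects by factors $\rho_t\in\mathbb R^K$, where $F,K\ge1$ are known. The systematic parts of $Y_t(0)$ and $V_t(0)$ are $f(\lambda_t)$ and $a(\lambda_t)$. Those of $Y_t(1)-Y_t(0)$ and $V_t(1)-V_t(0)$ are $g(\rho_t)$ and $b(\rho_t)$. Thus

$$
\begin{aligned}
Y_t&=f(\lambda_t)+g(\rho_t)+\nu_{Y,t}+\epsilon_{Y,t},\\
V_t&=a(\lambda_t)+b(\rho_t)+\nu_t+\epsilon_t .
\end{aligned}\tag{1}
$$

Here $\rho_1$ is the value of the effect factors in the absence of treatment, so $g(\rho_1)=0$ and $b(\rho_1)=0$. The nonrandom terms $\nu_{Y,t}$ and $\nu_t$ allow for misspecification. With linear functions and no misspecification, (1) is the contaminated surrogate model of Liu et al. (2023). All four functions and all factors are unknown. We condition on the factors and treat them as fixed. The estimands are

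$$\tau_t=g(\rho_t)-g(\rho_1),\qquad \tau=\frac1{T-1}\sum_{t=2}^T\tau_t .$$

Write $d=F+K$, $x=(\lambda,\rho)$ and $m(x)=a(\lambda)+b(\rho)$. We equip $\mathbb R^n$ with the inner product $\langle z,z'\rangle=n^{-1}\sum_iz_iz_i'$ and its norm $\|\cdot\|$. Elsewhere $|\cdot|$ is the Euclidean or Frobenius norm, and $|w|_p$ is the $\ell_p$ norm on $\mathbb R^T$. The norm $\|G\|_{C^k}$ is the largest supremum of the operator norms of $G,DG,\dots,D^kG$, over the whole space unless a set is named. We write $\sigma_{\min}$ for the least singular value and $\operatorname{osc}_QG=\sup_{x,y\in Q}\|G(x)-G(y)\|$. Cubes are closed and parallel to the axes.

Some series may be known donors, and others may be known pure surrogates. Let $\Pi_W$ and $\Pi_X$ be the coordinate projections onto these two disjoint sets, *either or both of which may be empty*. A pair $(a,b)$ is *admissible* if $\Pi_Wb=0$ and $\Pi_Xa$ is constant. The true pair is admissible.

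Fix $L\ge1$, $r_0\in(0,1]$ and an integer $s\ge4$.

**Assumption 2.1** (Errors). For every array $(u_{it})$,
$$E\exp\Big(\sum_{i,t}u_{it}\epsilon_{it}\Big)\le\exp\Big(L\sum_{i,t}u_{it}^2\Big).$$
For every $w\in\mathbb R^T$, $E[(\sum_tw_t\epsilon_{Y,t})^2\mid\epsilon_1,\dots,\epsilon_T]\le L|w|_2^2$. For some $\gamma\in[0,1]$, $|\nu_{Y,t}|\le\gamma$ and $\|\nu_t\|\le\gamma$ for all $t$.

This allows weak dependence over time and across the $n$ series.

**Assumption 2.2** (Smooth and strong factors). The $C^s$ norms of $a,b,f,g$ are at most $L$, and $\|m(x)-m(y)\|\ge|x-y|/L$ on $[-1,1]^d$.

Let $h\in(0,r_0]$. Call a cube in $[-1,1]^d$ of side $r_0$ *filled* if each of its subcubes of side $\ell\ge h$ contains $x_t=(\lambda_t,\rho_t)$ for at least $T\ell^d/L$ periods $t\ge2$.

**Assumption 2.3** (Local variation). For each $t$ there is a chain of at most $L$ filled cubes, each meeting the next, such that the first contains $x_1$ and the last contains $x_t$.

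We denote the union of the cubes in these chains by $\Omega$.

**Remark 2.1.** Assumption 2.3 asks that each set of factors can move a little while the other stays fixed. It allows $\lambda_t$ and $\rho_t$ to trend together and never return to their initial values. Gradual onset is the requirement that $x_1$ lie in a filled cube, possibly at a corner. Some treated periods then have small effects, but we are not told which.

For example, let the sample consist of a fixed number of regimes of comparable length. In each, let $x_t$ be drawn independently from a density bounded below on a cube, and suppose consecutive cubes meet. Chernoff's bound on a grid shows that the assumption holds with probability tending to one for $h=C(\log T/T)^{1/d}$. If $F<2s$, then $h\le T^{-1/(2s+K)}$ for large $T$. ∎

Let $N(x)$, $N_a(\lambda)$ and $N_b(\rho)$ be the orthogonal projections onto the orthogonal complements of the ranges of $Dm(x)$, $Da(\lambda)$ and $Db(\rho)$. The curvature of the panel is the bilinear map

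$$S_x[y,y']=N(x)D^2m(x)[y,y'],\qquad y,y'\in\mathbb R^d .$$

**Assumption 2.4** (Separation). One of the following holds.

**(I) With donors.** We have $\sigma_{\min}(\Pi_WDa)\ge1/L$ on $\Omega$. For every cube $\Lambda\times R$ in the chains and every $z\in\mathbb R^n$,
$$\max_{\rho\in R}\|N_b(\rho)z\|+\|\Pi_Xz\|\ge\|z\|/L. \tag{2}$$

**(II) Without donors.** We have $F\ne K$. For every $x\in\Omega$ and every $d\times d$ matrix $M$,
$$\min_{\alpha,\beta\in\mathbb R}|M-\operatorname{diag}(\alpha I_F,\beta I_K)|\le L\max_{|y|=|y'|=1}\|S_x[My,y']-S_x[y,My']\|. \tag{3}$$

**Remark 2.2.** Condition (2) says that any direction along which the effects are flat must be seen by a pure surrogate. It covers the linear model with pure surrogates. It also holds with no pure surrogates if, for instance, $K=1$ and $b(\rho)=\rho z_1+\rho^2z_2$ on $[-1,1]$, with $z_1,z_2$ uniformly linearly independent. In words, different series saturate differently as the treatment intensifies. The untreated model may be linear in case (I).

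Condition (3) is a rank condition on a linear map of $M$, related to the center of a form in the sense of Harrison (1975). Each normal direction contributes to $S_x$ a block-diagonal symmetric matrix $H$, and the right side of (3) vanishes when $M^\top H=HM$ for all of them. Take $H$ to be the identity, a diagonal matrix with distinct entries, and the matrix with two diagonal blocks of ones. These force $M$ to be symmetric, then diagonal, then scalar on each block. Three normal directions can therefore suffice for any $F$ and $K$. In particular, (3) holds for some $L$ under the sufficient nonlinearity condition of Lachapelle et al. (2023), which makes every such $H$ available. ∎

## 3 Identification and Estimation

We begin with the deterministic result on which the rest depends.

**Theorem 3.1** (Stable identification). *Let $Q$ be a cube of side $r_0$. Let $(a,b)$ and $(a',b')$ be admissible pairs, and let $\varphi=(\varphi_1,\varphi_2):\mathbb R^d\to\mathbb R^F\times\mathbb R^K$. Suppose all these maps have $C^s$ norm at most $L$. Suppose also that, on $Q$, $\sigma_{\min}(Dm)\ge1/L$ and $(a,b)$ satisfies Assumption 2.4. Then*

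$$\operatorname{osc}_Q(a'\circ\varphi_1-a)+\operatorname{osc}_Q(b'\circ\varphi_2-b)\le C\sup_Q\|a'\circ\varphi_1+b'\circ\varphi_2-m\|,$$

*where $C$ depends only on $L,r_0,s,F,K$, and not on $n$.*

The proof is in Appendix A. The rival pair $(a',b')$ need not be curved or injective, and its factors $\varphi_1,\varphi_2$ may each depend on both $\lambda$ and $\rho$. If it fits exactly, it has the true effects up to a constant. If it fits approximately, its error is of the order of the misfit.

The next result shows why a condition such as (2) is needed.

**Theorem 3.2** (Flat effects are not identified). *Let Assumption 2.2 hold. Suppose there are $z$ with $\Pi_Xz=0$ and $\theta\ne0$ such that $(z,\theta)$ lies in the range of $D(b,g)(\rho)$ for all $\rho$ near $\rho_1,\dots,\rho_T$. Then, for every sufficiently small smooth function $\chi$ with $\chi(\lambda_1)=0$, the same data have an admissible representation (1) with effects $\tau_t+\theta\chi(\lambda_t)$.*

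*Proof.* Since $Db$ is injective near each $\rho_t$, there is a $C^{s-1}$ vector field $\xi$ there with $Db\,\xi=z$ and $Dg\,\xi=\theta$. Move $\rho_t$ along its flow for time $\chi(\lambda_t)$. This adds $\chi(\lambda_t)z$ to $b(\rho_t)$ and $\chi(\lambda_t)\theta$ to $g(\rho_t)$. Replacing $a$ by $a-\chi z$ and $f$ by $f-\chi\theta$ leaves all observations unchanged. ∎

The theorem applies whenever $b$ and $g$ are affine, $g$ is not constant, and all surrogates are contaminated, however many donors there are.

Our estimator has three steps and two tuning constants, $\kappa$ and $A$. All minimizers are chosen measurably.

**Step 1 (Denoising).** Split the series into known donors, known pure surrogates and the rest. For each group, with coordinate projection $\Pi$, take the eigenvectors of the operator $z\mapsto T^{-1}\sum_t\langle\Pi V_t,z\rangle\Pi V_t$ whose eigenvalues are at least $\kappa$. Let $\mathcal H$ be the span of all these vectors and $P$ the orthogonal projection onto it. Put $\bar V_t=PV_t$.

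**Step 2 (Separation).** Consider maps $\mu=(\mu_1,\mu_2):\mathcal H\to\mathbb R^F\times\mathbb R^K$ and admissible $\mathcal H$-valued pairs $(a',b')$, all of $C^s$ norm at most $A$. Let $(\hat\mu,\hat a,\hat b)$ minimize, to within $1/T$,

$$\max_t\|a'(\mu_1(\bar V_t))+b'(\mu_2(\bar V_t))-\bar V_t\| .$$

Define a *synthetic donor* and a *synthetic pure surrogate* by

$$\hat W_t=\hat a(\hat\mu_1(\bar V_t))-\hat a(\hat\mu_1(\bar V_1)),\qquad \hat X_t=\hat b(\hat\mu_2(\bar V_t))-\hat b(\hat\mu_2(\bar V_1)).$$

**Step 3 (Balancing).** For time weights $w\in\mathbb R^T$, define the imbalance

$$I_t(w)=\sup_{p,q}\Big|\sum_uw_u\{p(\hat W_u)+q(\hat X_u)\}-\{q(\hat X_t)-q(0)\}\Big|,$$

where $p,q:\mathcal H\to\mathbb R$ have $C^s$ norm at most one. Let $\hat w^t$ minimize $I_t(w)+|w|_2$ subject to $|w|_1\le A$. Put

$$\hat\tau_t=\sum_u\hat w_u^tY_u,\qquad\hat\tau=\frac1{T-1}\sum_{t=2}^T\hat\tau_t .$$

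To state the main result, let $W_t^*=P\{a(\lambda_t)-a(\lambda_1)\}$, $X_t^*=P\{b(\rho_t)-b(\rho_1)\}$ and

$$\delta=\sqrt{\frac{\log T}{n}}+\frac1{\sqrt T}+h^s+\gamma .$$

**Theorem 3.3** (Estimation). *There are $\kappa_0,A_0>0$, depending only on $L,r_0,s,F,K$, with the following property. Let $0<\kappa\le\kappa_0$ and $A\ge A_0$. Under Assumptions 2.1–2.4, for a constant $C$ depending only on $L,r_0,s,F,K,\kappa,A$:*

*(i) With probability at least $1-C/T$,*
$$\max_t\big(\|\hat W_t-W_t^*\|+\|\hat X_t-X_t^*\|\big)\le C\delta .$$

*(ii) The estimated effects satisfy*
$$E(\hat\tau-\tau)^2\le\max_tE(\hat\tau_t-\tau_t)^2\le C\big(T^{-2s/(2s+K)}+\delta^2\big).$$

*In particular, if $\gamma=0$ and $h\le T^{-1/(2s+K)}$, the risk is of order at most $T^{-2s/(2s+K)}+(\log T)/n$.*

The proof is in Appendix B. Part (i) says that the clean donors and pure surrogates assumed by Liu et al. can be built from contaminated series, nearly free of noise. This is why proxies are not needed.

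**Theorem 3.4** (Optimality). *Let $\gamma=0$ and let all errors be independent standard normal. Suppose that some $a$, $b$ and factor path satisfy Assumptions 2.2–2.4, and that at most $LT\ell^K$ periods of this path have $|\rho_t-\rho_1|\le\ell$, where $\ell=T^{-1/(2s+K)}$. Then, for large $T$, every estimator $\tilde\tau$ has*

$$\sup E(\tilde\tau-\tau)^2\ge c\big(T^{-2s/(2s+K)}+n^{-1}\big).$$

*The supremum is over models that satisfy Assumptions 2.1–2.4 with $2L$ in place of $L$, and $c>0$ depends only on $L,r_0,s,F,K$. The first term remains if $a$, $b$ and the factors are known.*

The proof is in Appendix C. The condition on the path holds with probability tending to one in the example of Remark 2.1 if the densities are also bounded above.

**Remark 3.1.** Suppose $\gamma=0$, $h\le T^{-1/(2s+K)}$ and $n\ge T^{2s/(2s+K)}\log T$. Then the two bounds match up to a constant. Latent factors, contamination and, in case (II), the absence of any unaffected series have no cost in rate. ∎

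## 4 Extensions

We give three extensions: confidence intervals, designs with no usable pre-treatment period, and the case $F=K$ without donors.

### 4.1 Inference for the ATT

Let $\bar I(w)$ be the imbalance of Step 3 with $q(\hat X_t)$ replaced by its average over $t\ge2$. Given a bandwidth $\ell$ and a constant $A'$, use $V_1,\dots,V_T$ to choose any $w$ such that

$$\bar I(w)\le A'\ell^s,\qquad|w|_1\le A',\qquad|w|_\infty\le A'/(T\ell^K). \tag{4}$$

Form $\lfloor T/2\rfloor$ disjoint pairs of periods $(t,u)$ so as to minimize the sum of the distances $\|\bar V_t-\bar V_u\|$. Let $\hat\sigma^2$ be the average of $(Y_t-Y_u)^2/2$ over these pairs.

**Theorem 4.1** (Asymptotic normality). *In the setting of Theorem 3.3, let the $\epsilon_{Y,t}$ be i.i.d. from a fixed law with mean zero and variance $\sigma^2>0$, independent of $\epsilon_1,\dots,\epsilon_T$. Suppose that $\delta\le\ell^s$, $T\ell^K\to\infty$ and $T\ell^{2s+K}\to0$. Suppose also that for every $r\ge\ell$, at most $LTr^K$ periods have $|\rho_t-\rho_1|\le r$. If $A'$ is large enough, then (4) has a solution with probability tending to one, and*

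$$\frac{\sum_tw_tY_t-\tau}{\hat\sigma|w|_2}\xrightarrow{d}N(0,1).$$

The proof is in Appendix D. The resulting interval has length $O_p((T\ell^K)^{-1/2})$. When $\delta=o(T^{-s/(2s+K)})$, this can be brought within an arbitrarily slowly growing factor of the optimal rate.

### 4.2 Post-Treatment Data Only

The proofs of Theorems 3.3 and 4.1 never use $b(\rho_1)=0$ or $g(\rho_1)=0$. If all $T$ periods are treated, the same estimator therefore recovers every *change* in the effect, $g(\rho_t)-g(\rho_1)$, at the same rate. The level is not identified, because a constant can be moved between $f$ and $g$. So exactly one number is missing from the post-treatment data. Any outside estimate of the short-run effect supplies it, and gives the long-run effect with the sum of the two errors.

Outside information is also needed when the onset is abrupt. Suppose $|\rho_t-\rho_1|\ge\ell$ for all $t\ge2$ and some fixed $\ell>0$. The first two models in Appendix C then differ only in the mean of $Y_1$, while their ATTs differ by a constant. Hence no estimator is consistent.

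### 4.3 Equal Numbers of Factors

Let $F=K$, and suppose there are no known donors or pure surrogates. Exchanging the roles of $\lambda$ and $\rho$ gives a model with the same observations and with effects $f(\lambda_t)-f(\lambda_1)$. One pre-treatment period is then not enough, but two are.

**Theorem 4.2.** *Let the assumptions of Theorem 3.3 hold in case (II), except that $F=K$. Suppose $\rho_2=\rho_1$ and $|\lambda_2-\lambda_1|\ge1/L$. After Step 2, exchange $\hat W$ and $\hat X$ if $\|\hat X_2\|>\|\hat W_2\|$. Then the conclusions of Theorem 3.3 hold.*

*Proof.* The condition $F\ne K$ is used only in Step 1 of Appendix A.3. Without it, the matrix $M(x)$ defined there is close either to $\operatorname{diag}(I_F,0)$ or to $\operatorname{diag}(0,I_K)$. Since $M$ is continuous and $\Omega$ is connected, the same alternative holds throughout $\Omega$. In the second alternative, exchange $(\hat a,\hat\mu_1)$ and $(\hat b,\hat\mu_2)$. This is allowed because case (II) makes no use of admissibility. Thus part (i) holds for one of the two labelings. By Appendix B.2, $\|W_2^*\|\ge1/(2L^2)$, whereas $X_2^*=0$. The rule therefore selects that labeling when $\delta$ is small. The rest of the proof is unchanged. ∎

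## 5 Conclusion

A wide panel of affected series can take the place of a long pre-treatment record. When the series respond nonlinearly, post-treatment data determine the effect path up to one constant, and under gradual onset one earlier cross-section determines that constant. With enough series, the resulting estimator converges as fast as if the latent factors were observed.

Several questions remain. Step 2 is a nonconvex problem, although in a space of bounded dimension, and we do not give an efficient algorithm for it. The dimensions $F$ and $K$, the smoothness and the tuning constants are taken as given, and choosing them from the data would be needed in applications. Finally, our constants grow as the curvature vanishes. Inference that stays valid near the flat case of Theorem 3.2 would be the analogue of inference with weak instruments.

## References

Abadie, A. (2021). Using synthetic controls: Feasibility, data requirements, and methodological aspects. *Journal of Economic Literature* 59.

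Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association* 105.

Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict: A case study of the Basque Country. *American Economic Review* 93.

Athey, S. and Imbens, G. (2025). Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.

Bai, J. and Wang, P. (2026). Causal inference using factor models. arXiv:2606.29691.

Blundell, R., Chen, X. and Kristensen, D. (2007). Semi-nonparametric IV estimation of shape-invariant Engel curves. *Econometrica* 75.

Buchholz, S. and Schölkopf, B. (2024). Robustness of nonlinear representation learning. *ICML*.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Feng, Y. (2020). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

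Härdle, W. and Marron, J. S. (1990). Semiparametric comparison of regression curves. *Annals of Statistics* 18.

Harrison, D. K. (1975). A Grothendieck ring of higher degree forms. *Journal of Algebra* 35.

Jetter, K., Stöckler, J. and Ward, J. (1999). Error estimates for scattered data interpolation on spheres. *Mathematics of Computation* 68.

Lachapelle, S., Mahajan, D., Mitliagkas, I. and Lacoste-Julien, S. (2023). Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*. arXiv:2307.02598.

Linton, O. and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* 82.

Little, J. (1983). Translation manifolds and the converse of Abel's theorem. *Compositio Mathematica* 49.

Liu, J., Tchetgen Tchetgen, E. J. and Varjão, C. (2023). Proximal causal inference for synthetic control with surrogates. arXiv:2308.09527.

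Matthes, S., Han, Z. and Shen, H. (2026). Mechanistic independence: A principle for identifiable disentangled representations. *ICLR*. arXiv:2509.22196.

Qiu, H., Shi, X., Miao, W., Dobriban, E. and Tchetgen Tchetgen, E. J. (2024). Doubly robust proximal synthetic controls. *Biometrics* 80.

Seya, H. and Murakami, D. (2026). Graph-regularized synthetic control for spatial panels with post-only treated locations. arXiv:2611.11496.

Shi, X., Li, K., Miao, W., Hu, M. and Tchetgen Tchetgen, E. J. (2021). Theory for identification and inference with synthetic controls: A proximal causal inference framework. arXiv:2108.13935.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wei, S. (2026). Learning about treatment effects in panels under unknown interference. arXiv:2608.13466.

## Appendix A. Proof of Theorem 3.1

Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on the quantities listed in the theorem being proved. We use two standard facts. First, on a cube of fixed side, the Landau–Kolmogorov inequality gives

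$$\|G\|_{C^j}\le C\|G\|_{C^0}^{1-j/k}\|G\|_{C^k}^{j/k},\qquad0\le j\le k. \tag{5}$$

For vector-valued $G$, apply the scalar inequality to $\langle G,z\rangle$ with $\|z\|=1$, so that $C$ does not depend on $n$. Second, a map with bounded second derivative and $\sigma_{\min}(DG(y))\ge c$ is bi-Lipschitz on a ball of constant radius about $y$.

Write $Q=\Lambda\times R$, with center $(\lambda^*,\rho^*)$. Let $m'(\lambda,\rho)=a'(\lambda)+b'(\rho)$, and put

$$\Delta_a=a'\circ\varphi_1-a,\qquad\Delta_b=b'\circ\varphi_2-b,\qquad e=\Delta_a+\Delta_b=m'\circ\varphi-m .$$

Let $\eta=\|e\|_{C^0(Q)}$ and $\eta'=\|e\|_{C^2(Q)}$. By (5), $\eta\le\eta'\le C\eta^{1/2}$. It suffices to show that $\operatorname{osc}_Q\Delta_b\le C\eta$. Since $\Delta_b$ is bounded, we may assume that $\eta$ is below any fixed constant.

### A.1 Case (I)

Admissibility gives $\Pi_Wa'(\varphi_1(x))=\Pi_Wa(\lambda)+\Pi_We(x)$. Differentiating in $\lambda$,

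$$\Pi_WDa'(\varphi_1)\,D_\lambda\varphi_1=\Pi_WDa+O(\eta').$$

The matrix $D_\lambda\varphi_1$ is square and bounded, so $\sigma_{\min}(\Pi_WDa'(\varphi_1(x)))\ge c$. Hence $\Pi_Wa'$ is bi-Lipschitz near each $\varphi_1(x)$. Changing $\rho$ changes $\Pi_Wa'(\varphi_1)$ by at most $2\eta$. Moving from $\rho^*$ to $\rho$ in a bounded number of short steps, we obtain

$$|\varphi_1(\lambda,\rho)-\varphi_1(\lambda,\rho^*)|\le C\eta .$$

With $u(\lambda)=a(\lambda)-a'(\varphi_1(\lambda,\rho^*))$, it follows that

$$b'(\varphi_2(\lambda,\rho))=b(\rho)+u(\lambda)+O(\eta). \tag{6}$$

The remainder in (6) has bounded $C^s$ norm, so its derivative is small by (5). Differentiating (6) in $\rho$ then shows that $\sigma_{\min}(D_\rho\varphi_2)\ge c$.

Let $r$ be a small constant, chosen below. Take $\rho\in R$ at distance at least $r$ from $\partial R$. By the inverse function theorem, $\varphi_2(\lambda,\cdot)$ maps the ball of radius $r$ about $\rho$ onto a set containing the ball of radius $cr$ about $\varphi_2(\lambda,\rho)$. So if $\lambda,\tilde\lambda\in\Lambda$ and $|\tilde\lambda-\lambda|\le cr/L$, there is $\tilde\rho$ with $|\tilde\rho-\rho|\le r$ and $\varphi_2(\lambda,\tilde\rho)=\varphi_2(\tilde\lambda,\rho)$. Put $z=u(\tilde\lambda)-u(\lambda)$. By (6),

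$$b(\tilde\rho)-b(\rho)=z+O(\eta).$$

Thus $|\tilde\rho-\rho|\le C(\|z\|+\eta)$, and Taylor's theorem gives

$$\|N_b(\rho)z\|\le C\eta+C|\tilde\rho-\rho|^2\le C\eta+Cr\|z\|,$$

with $C$ independent of $r$. Since $N_b$ is Lipschitz, the final bound extends to all $\rho\in R$. Admissibility gives $\Pi_Xz=0$, so (2) yields $\|z\|/L\le C\eta+Cr\|z\|$. Choosing $r$ small gives $\|z\|\le C\eta$. Any two points of $\Lambda$ are joined by a bounded number of such steps, so $\operatorname{osc}u\le C\eta$. By (6), $\Delta_b=u+O(\eta)$, which completes this case. ∎

### A.2 A linear inequality

**Lemma A.1.** *Suppose that (3) and $\sigma_{\min}(Dm)\ge1/L$ hold on a cube $\Lambda\times R$ of fixed side. For continuous $u:\Lambda\to\mathbb R^n$ and $v:R\to\mathbb R^n$, put*

$$\Gamma=\inf_{z\in\mathbb R^n}\Big\{\sup_\Lambda\|N_a(u+z)\|+\sup_R\|N_b(v-z)\|\Big\},\qquad\varepsilon=\sup_{\Lambda\times R}\|N(u+v)\| .$$

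*Then $\Gamma\le C\varepsilon$.*

*Proof.* Assume $\Gamma>0$. We have $NN_a=NN_b=N$. Replacing $(u,v)$ by $(N_a(u+z),N_b(v-z))$ therefore changes neither $\Gamma$ nor $\varepsilon$. So we may assume that $N_au=u$, $N_bv=v$ and $\sup\|u\|+\sup\|v\|\le2\Gamma$.

*Step 1: the averaged projection is coercive.* Let $G(\lambda)$ be the average of $N(\lambda,\rho)$ over $\rho\in R$. We claim that $G\succeq cN_a$. Since $G=N_aGN_a$, it is enough to bound $\langle Gz,z\rangle$ from below for unit vectors $z=N_a(\lambda)z$.

Fix $\lambda$ and such a $z$. Let $\theta$ be the $C^1(R)$ norm of $\rho\mapsto N(\lambda,\rho)z$. Write

$$z=Da(\lambda)\xi(\rho)+Db(\rho)\zeta(\rho)+N(\lambda,\rho)z .$$

Differentiate along a unit vector $y_2\in\mathbb R^K$ and apply $N$. This gives $ND^2b[y_2,\zeta]=O(\theta)$. Apply (3) to the matrix $M$ that sends $(y_1,y_2)$ to $(0,y_{11}\zeta)$, where $y_{11}$ is the first entry of $y_1$. The left side of (3) is $|\zeta|$ and the right side is $O(\theta)$. Hence

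$$1=\|N_az\|\le C|\zeta|+\|Nz\|\le C\theta .$$

The map $\rho\mapsto Nz$ has bounded $C^2$ norm, so (5) gives $\sup_\rho\|Nz\|\ge c$. As the map is Lipschitz, the average of $\|Nz\|^2$ is also at least a constant. This average equals $\langle Gz,z\rangle$, which proves the claim.

*Step 2: $u$ and $v$ are nearly smooth.* The operator $\tilde G=G+I-N_a$ has an inverse with bounded $C^{s-1}$ norm, and $\tilde Gu=Gu$. Averaging $N(u+v)$ over $\rho$ gives

$$u=\bar u+O(\varepsilon),\qquad\bar u(\lambda)=-\tilde G(\lambda)^{-1}\frac1{\operatorname{vol}R}\int_RN(\lambda,\rho)v(\rho)\,d\rho .$$

Derivatives in $\lambda$ do not fall on $v$. Since $s\ge4$, it follows that $\|\bar u\|_{C^3}\le C\Gamma$. By symmetry, $v=\bar v+O(\varepsilon)$ with $\|\bar v\|_{C^3}\le C\Gamma$. Put $\bar e=N(\bar u+\bar v)$. Then $\|\bar e\|_{C^0}\le C\varepsilon$ and $\|\bar e\|_{C^3}\le C\Gamma$, so (5) gives

$$\varepsilon':=\|\bar e\|_{C^2}\le C\varepsilon^{1/3}\Gamma^{2/3}.$$

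*Step 3: differentiation.* Write $\bar u+\bar v=Da\,\xi+Db\,\zeta+\bar e$, where $\xi$ and $\zeta$ are now $C^3$ functions of $(\lambda,\rho)$. Differentiate along unit vectors $y_1\in\mathbb R^F$ and $y_2\in\mathbb R^K$, and apply $N$. The mixed derivative of the left side vanishes, so

$$B(y_1,y_2):=ND^2a[y_1,(D_\rho\xi)y_2]+ND^2b[(D_\lambda\zeta)y_1,y_2]=O(\varepsilon').$$

Let $M(y_1,y_2)=((D_\rho\xi)y_2,\,-(D_\lambda\zeta)y_1)$. Expanding gives

$$S_x[My,y']-S_x[y,My']=B(y_1',y_2)-B(y_1,y_2').$$

The diagonal blocks of $M$ vanish, so (3) yields $|D_\rho\xi|+|D_\lambda\zeta|\le C\varepsilon'$. With $(\lambda^*,\rho^*)$ the center of the cube, we get

$$\{\bar u(\lambda)-Da(\lambda)\xi(\lambda,\rho^*)\}+\{\bar v(\rho)-Db(\rho)\zeta(\lambda^*,\rho)\}=O(\varepsilon').$$

Let $z$ be the value of the second bracket at $\rho^*$. The first bracket is then $-z+O(\varepsilon')$ for all $\lambda$, and the second is $z+O(\varepsilon')$ for all $\rho$. Applying $N_a$ and $N_b$ gives

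$$\Gamma\le C\varepsilon+C\varepsilon^{1/3}\Gamma^{2/3},$$

and hence $\Gamma\le C\varepsilon$. ∎

### A.3 Case (II)

*Step 1: a rough bound.* Let $J=D\varphi(x)$. From $Dm'(\varphi)J=Dm+De$ we obtain

$$\sigma_{\min}(J)\ge c,\qquad\sigma_{\min}(Dm'(\varphi))\ge c,\qquad NDm'(\varphi)=O(\eta').$$

Differentiating once more and applying $N$ gives, for bounded $y,y'$,

$$S_x[y,y']=ND^2m'(\varphi)[Jy,Jy']+O(\eta').$$

Let $E_0=\operatorname{diag}(I_F,0)$ and $M=J^{-1}E_0J$. Because $m'$ is additive, $D^2m'[E_0\cdot,\cdot]=D^2m'[\cdot,E_0\cdot]$. So the right side of (3) is $O(\eta')$, and

$$M=\operatorname{diag}(\alpha I_F,\beta I_K)+O(\eta').$$

As $M^2=M$, both $\alpha$ and $\beta$ are within $O(\eta')$ of $\{0,1\}$. As $\operatorname{tr}M=F\ne K$, we must have $M=E_0+O(\eta')$. Hence $E_0J-JE_0=O(\eta')$. The off-diagonal blocks of $J$ are therefore $O(\eta')$, and the diagonal blocks $J_{11},J_{22}$ have bounded inverses. It follows that

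$$Da'(\varphi_1)J_{11}=Da+O(\eta'),\qquad Db'(\varphi_2)J_{22}=Db+O(\eta'). \tag{7}$$

In particular, $D\Delta_b=O(\eta')$.

*Step 2: the sharp bound.* Divide $Q$ into a bounded number of subcubes, so small that $a'$ and $b'$ are bi-Lipschitz on the images of each subcube under $\varphi_1$ and $\varphi_2$. Oscillations add, so it suffices to treat one subcube. Call its center $(\lambda^*,\rho^*)$, and let $\omega=\eta+\operatorname{osc}\Delta_b$ on it. By Step 1, $\omega\le C\eta'$.

Put $u(\lambda)=\Delta_a(\lambda,\rho^*)$ and $v(\rho)=\Delta_b(\lambda^*,\rho)$. The difference

$$\Delta_a(x)-u(\lambda)=a'(\varphi_1(\lambda,\rho))-a'(\varphi_1(\lambda,\rho^*))$$

has norm at most $2\omega$. So the two arguments of $a'$ differ by $O(\omega)$. By (7), $N_aDa'(\varphi_1)=O(\eta')$. Taylor's theorem, and the same argument for $b'$, now give

$$N_a(\Delta_a-u)=O(\eta'\omega),\qquad N_b(\Delta_b-v)=O(\eta'\omega). \tag{8}$$

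Let $\omega_1=\eta+\eta'\omega$. By (8), $N(u+v)=Ne+O(\eta'\omega)=O(\omega_1)$. If $\omega_1=0$, then $\eta'=0$ and there is nothing to prove. Otherwise, Lemma A.1 and (8) provide a vector $z$ with

$$N_a(\Delta_a+z)=O(\omega_1),\qquad N_b(\Delta_b-z)=O(\omega_1).$$

At each $x$ we can thus write $\Delta_a+z=Da\,\xi+O(\omega_1)$ and $\Delta_b-z=Db\,\zeta+O(\omega_1)$. The left sides sum to $e$, and $\sigma_{\min}(Dm)\ge1/L$, so $(\xi,\zeta)=O(\omega_1)$. Therefore $\Delta_b-z=O(\omega_1)$, and

$$\omega\le C\eta+C\eta'\omega .$$

Since $\eta'$ is small, $\omega\le C\eta$. ∎

## Appendix B. Proof of Theorem 3.3

The vectors in part (i) are always bounded. Since $|\hat w^t|_1\le A$, so is $E[(\hat\tau_t-\tau_t)^2\mid V_1,\dots,V_T]$. We may therefore assume that $\delta$ is below any fixed constant, and we may disregard an event of probability $C/T$ determined by the panel.

### B.1 Weights in the true coordinates

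The first lemma is a norming-set argument in the manner of Jetter et al. (1999).

**Lemma B.1.** *There is an integer $k=k(s,d)$ with the following property. Let $h\le\ell\le r_0/k$, let $Q'$ be a subcube of side $k\ell$ of a filled cube, and let $x\in Q'$. Then there are weights $w$, supported on $\{t:x_t\in Q'\}$, with $|w|_1\le2$ and $|w|_\infty\le2L/(T\ell^d)$, such that for every scalar or vector-valued $G$,*

$$\Big\|\sum_tw_tG(x_t)-G(x)\Big\|\le C\ell^s\|G\|_{C^s}.$$

*Proof.* Divide $Q'$ into $k^d$ cells of side $\ell$. Let $\pi$ be a polynomial of degree less than $s$. By scaling and equivalence of norms, its oscillation on each cell is at most $\frac12\sup_{Q'}|\pi|$ once $k$ is large. Hence $\sup_{Q'}|\pi|\le2\max_j|\bar\pi_j|$, where $\bar\pi_j$ is the average of $\pi(x_t)$ over the periods in cell $j$. By the Hahn–Banach theorem, there are numbers $c_j$ with $\sum_j|c_j|\le2$ and $\pi(x)=\sum_jc_j\bar\pi_j$ for all such $\pi$. Spread $c_j$ evenly over the periods in cell $j$, of which there are at least $T\ell^d/L$. Taylor's theorem gives the error bound. ∎

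Taking $\ell=h$ shows that

$$\sup_\Omega\|G\|\le2\max_t\|G(x_t)\|+Ch^s\|G\|_{C^s}. \tag{9}$$

**Lemma B.2.** *Let $h\le\ell\le r_0/k$. For each $t$ there is $w$ with $|w|_1\le4L$ and $|w|_\infty\le C/(T\ell^K)$ such that, for all $\tilde f$ and $\tilde g$,*

$$\Big|\sum_uw_u\{\tilde f(\lambda_u)+\tilde g(\rho_u)\}-\{\tilde g(\rho_t)-\tilde g(\rho_1)\}\Big|\le C\ell^s\big(\|\tilde f\|_{C^s}+\|\tilde g\|_{C^s}\big).$$

*Proof.* Let $\Lambda\times R$ be filled, and let $\rho,\tilde\rho\in R$. Choose at least $c\ell^{-F}$ disjoint subcubes $\Lambda_j\subset\Lambda$ of side $k\ell$, with centers $\lambda^j$. Apply Lemma B.1 at $(\lambda^j,\tilde\rho)$ and at $(\lambda^j,\rho)$, using cubes inside $\Lambda_j\times R$. Subtract the two weight vectors and average over $j$.

The terms $\tilde f(\lambda^j)$ cancel, so these weights reproduce $\tilde g(\tilde\rho)-\tilde g(\rho)$ with the stated error. Their $\ell_1$ norm is at most $4$. The supports for different $j$ are disjoint, so their largest entry is at most $C\ell^F/(T\ell^d)=C/(T\ell^K)$. Now add such weights along the chain from $x_1$ to $x_t$, passing through a common point of each pair of consecutive cubes. ∎

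### B.2 The projection

**Lemma B.3.** *For each $\varepsilon_0>0$ there is $\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$ and all sufficiently small $\delta$, with probability at least $1-C/T$,*

$$\max_t\|\bar V_t-Pm(x_t)\|\le C\kappa^{-1/2}\delta,\qquad\|(I-P)m\|_{C^2(\Omega)}\le\varepsilon_0 .$$

*Proof.* In this proof constants do not depend on $\kappa$, and we take $\kappa_0\le1$. Put $V_t^*=m(x_t)+\nu_t$. With probability at least $1-C/T$, the following hold for all $t,u$, all $w\in\mathbb R^T$ and each of the three group projections $\Pi$:

$$\|\epsilon_t\|\le C,\qquad|\langle\Pi V_u^*,\epsilon_t\rangle|\le C\delta,\qquad\Big\|\sum_uw_u\epsilon_u\Big\|\le C\delta\sqrt T|w|_2 . \tag{10}$$

The second bound follows from the sub-Gaussian tail in Assumption 2.1 and a union bound over $3T^2$ variables. The first and third follow from union bounds over $1/4$-nets of the unit spheres of $\mathbb R^n$ and $\mathbb R^T$, of sizes at most $9^n$ and $9^T$. For the first we use $\log T\le n$. For the third, the nets show that the matrix $(\epsilon_{it})$ has Euclidean operator norm at most $C(\sqrt n+\sqrt T)$.

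A unit vector $z$ in the span of the eigenvectors kept for group $\Pi$ has the form $z=\sum_uw_u\Pi V_u$ with $|w|_2\le(\kappa T)^{-1/2}$. By (10),

$$|\langle z,\epsilon_t\rangle|\le C\delta|w|_1+C\delta\sqrt T|w|_2\le C\kappa^{-1/2}\delta .$$

This bounds $\|P\epsilon_t\|$. Together with $\|\nu_t\|\le\delta$, it proves the first claim.

The discarded eigenvalues are below $\kappa$, so $\|(I-P)\sum_uw_uV_u\|\le3\sqrt{\kappa T}|w|_2$ for all $w$. Given $x\in\Omega$, take a subcube of side $\ell\ge h$ of a filled cube that contains $x$, and let $w$ be the uniform probability weights on its periods. Then $\sqrt T|w|_2\le(L/\ell^d)^{1/2}$, and (10) gives

$$\|(I-P)m(x)\|\le C\ell+\delta+C(\sqrt\kappa+\delta)\ell^{-d/2}.$$

The right side is made arbitrarily small by choosing first $\ell$, and then $\kappa_0$ and $\delta$. Inequality (5) on each cube gives the $C^2$ bound. ∎

We work on the event (10) from now on. Let $\Omega_\lambda$ and $\Omega_\rho$ be the two coordinate projections of $\Omega$. Fix $\varepsilon_0$ so small that the following two statements hold.

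First, the maps $Pm$, $Pa$ and $Pb$ satisfy

$$\sigma_{\min}(DG)\ge\frac1{2L},\qquad\|G(y)-G(y')\|\ge\frac{|y-y'|}{2L} \tag{11}$$

on $\Omega$, $\Omega_\lambda$ and $\Omega_\rho$ respectively. The derivative bound follows from Lemma B.3 and Assumption 2.2. With Taylor's theorem, the same two facts give the second bound for points within a small constant distance. For more distant points, integrate $(I-P)Da$ and $(I-P)Db$ along the chains. This shows that $P$ changes each increment of $a$ or $b$ by at most $C\varepsilon_0$, and Assumption 2.2 applies.

Second, $(Pa,Pb)$ is admissible and satisfies Assumption 2.4 with constant $2L$. It is admissible because $P$ commutes with $\Pi_W$ and $\Pi_X$. Passing from $m$ to $Pm$ changes $Da$, $N_b$ and $S_x$ by $O(\varepsilon_0)$, which settles case (I). In case (II), adding $\operatorname{diag}(\alpha I_F,\beta I_K)$ to $M$ changes neither side of (3), for any additive map. So it suffices to check (3) for unit matrices $M$ orthogonal to all of these, and there its right side changes by $O(\varepsilon_0)$.

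**Lemma B.4.** *Let $G:\mathbb R^j\to\mathcal H$, with $j\le d$, have $C^s$ norm at most $2L$ and satisfy (11) on a set $U\subset[-1,1]^j$. Then there is $G^-:\mathcal H\to\mathbb R^j$ with $G^-(G(y))=y$ on $U$, whose $C^s$ norm is bounded in terms of $L,s,d$.*

*Proof.* For $y_i\in U$, let $B_i$ be the Moore–Penrose inverse of $DG(y_i)$. The map $y\mapsto B_i\{G(y)-G(y_i)\}$ has derivative $I$ at $y_i$. It therefore has a local inverse $\Psi_i$, of bounded $C^s$ norm, on a ball of constant radius. For a small constant $r$, the map $G_i^-(z)=\Psi_i(B_i\{z-G(y_i)\})$ is defined for $\|z-G(y_i)\|\le3r$. By (11), $G_i^-(G(y))=y$ whenever $y\in U$ and $G(y)$ lies in this ball.

Choose a bounded number of points $y_i$ such that the balls of radius $r$ about the $G(y_i)$ cover $G(U)$. Let $\chi_i$ be a smooth radial cutoff that equals one on the $i$th ball and vanishes outside its double. Take $G^-=\sum_i\chi_i\prod_{l<i}(1-\chi_l)\,G_i^-$. The coefficients sum to one on $G(U)$. ∎

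### B.3 Proof of part (i)

Choose $A_0$ larger than $4L$ and larger than the bound in Lemma B.4. The triple $((Pm)^-,Pa,Pb)$ is then a candidate in Step 2. It reproduces each $Pm(x_t)$ exactly and its maps are Lipschitz. By Lemma B.3 its criterion is $O(\delta)$, and hence so is that of $(\hat\mu,\hat a,\hat b)$.

Put $\varphi=\hat\mu\circ Pm$ and $e=\hat a\circ\varphi_1+\hat b\circ\varphi_2-Pm$. Both have bounded $C^s$ norm, and $e(x_t)=O(\delta)$ for every $t$. By (9), $\sup_\Omega\|e\|\le C\delta$. Apply Theorem 3.1, with a larger constant in place of $L$, to $(Pa,Pb)$ and $(\hat a,\hat b)$ on each cube of the chain from $x_1$ to $x_t$. Adding the oscillations gives

$$\hat b(\varphi_2(x_t))-\hat b(\varphi_2(x_1))=X_t^*+O(\delta),$$

and the same holds for $\hat a$ and $W_t^*$. Finally, $\hat\mu(\bar V_t)=\varphi(x_t)+O(\delta)$ by Lemma B.3. ∎

### B.4 Proof of part (ii)

Let $w$ be the weights of Lemma B.2. If $p$ and $q$ have $C^s$ norm at most one, then $p(W_u^*)$ and $q(X_u^*)$ are functions of $\lambda_u$ and $\rho_u$ with bounded $C^s$ norms. Lemma B.2 and part (i) therefore give

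$$I_t(w)\le C(\ell^s+\delta),\qquad|w|_2^2\le|w|_1|w|_\infty\le\frac C{T\ell^K}. \tag{12}$$

Take $\ell=\max\{h,T^{-1/(2s+K)}\}$. Since $w$ is feasible in Step 3,

$$I_t(\hat w^t)+|\hat w^t|_2\le C\big(T^{-s/(2s+K)}+\delta\big). \tag{13}$$

Now let $p(z)=f((Pa)^-(z+Pa(\lambda_1)))$ and $q(z)=g((Pb)^-(z+Pb(\rho_1)))$. These functions have bounded $C^s$ norms, and $p(W_u^*)=f(\lambda_u)$ and $q(X_u^*)=g(\rho_u)$ for all $u$. By part (i), every $w$ of bounded $\ell_1$ norm satisfies

$$\Big|\sum_uw_u(Y_u-\epsilon_{Y,u})-\tau_t\Big|\le C\{I_t(w)+\delta\}. \tag{14}$$

The weights $\hat w^t$ depend only on $V_1,\dots,V_T$. By Assumption 2.1, the conditional second moment of $\sum_u\hat w_u^t\epsilon_{Y,u}$ is at most $L|\hat w^t|_2^2$. Combining this with (13) and (14) gives the bound for $\hat\tau_t$. The bound for $\hat\tau$ follows from Jensen's inequality. ∎

## Appendix C. Proof of Theorem 3.4

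We use the two-point bound (Tsybakov, 2009, Chapter 2). If two models have Kullback–Leibler divergence at most $C$ and their estimands differ by $\Delta$, then every estimator has mean squared error at least $e^{-C}\Delta^2/16$ in one of them.

For the first term, keep $a$, $b$ and the factors fixed. Let $\psi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Compare $f=g=0$ with

$$f=-c\ell^s,\qquad g(\rho)=c\ell^s\{1-\psi(|\rho-\rho_1|/\ell)\}.$$

For small $c$, these satisfy Assumption 2.2. The means of $Y_t$ differ by at most $c\ell^s$, and in at most $LT\ell^K$ periods. So the divergence is at most $c^2LT\ell^{2s+K}/2=c^2L/2$. For large $T$, the ATTs differ by at least $c\ell^s/2$.

For the second term, let $f=0$ and let $g(\rho)$ be the sine of the first coordinate of $\rho-\rho_1$. In the alternative, move the first coordinate of $\rho_1$ by $\pm r_0/(2\sqrt n)$, with the sign chosen so that $x_1$ stays in the first cube of one of the chains. Call the new point $\tilde\rho_1$. Transfer the constants $b(\tilde\rho_1)$ and $g(\tilde\rho_1)$ from $b$ and $g$ to $a$ and $f$, so that the effects vanish at $\tilde\rho_1$. Norms at most double and each chain gains at most one cube, so the assumptions hold with $2L$.

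The data for $t\ge2$ are unchanged. The mean of $(Y_1,V_1)$ moves by a bounded Euclidean distance, since $n\|b(\tilde\rho_1)\|^2\le L^2$. So the divergence is bounded, while the ATTs differ by $|g(\tilde\rho_1)|\ge c/\sqrt n$. ∎

## Appendix D. Proof of Theorem 4.1

The conditions imply $\ell\to0$ and $h\le\ell$. Work on the event (10). Average the weights of Lemma B.2 over $t\ge2$. By (12) and $\delta\le\ell^s$, this average satisfies (4) when $A'$ is large. For any solution $w$ of (4), the argument for (14) gives

$$\sum_tw_tY_t-\tau=\sum_tw_t\epsilon_{Y,t}+O(\ell^s).$$

We next bound $|w|_2$ from below. Let $r=C_1\ell$ for a large constant $C_1$. Take $p=0$ and $q(z)=r^s\psi(\|z\|/r)$, with $\psi$ as in Appendix C. For $r\le1$, the $C^s$ norm of $q$ is bounded independently of $r$. By Theorem 3.3(i) and (11), $\|\hat X_t\|\le r$ implies $|\rho_t-\rho_1|\le4Lr$ for large $T$. So $q(\hat X_t)\ne0$ in at most $CTr^K=o(T)$ periods. Dividing the imbalance constraint by $r^s$ gives

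$$\Big|\sum_tw_t\psi(\|\hat X_t\|/r)+1\Big|\le CA'C_1^{-s}+o(1)\le\frac12 .$$

By the Cauchy–Schwarz inequality, $|w|_2^2\ge c/(T\ell^K)$. Hence

$$\frac{\ell^s}{|w|_2}\le C(T\ell^{2s+K})^{1/2}\to0,\qquad\frac{|w|_\infty}{|w|_2}\le C(T\ell^K)^{-1/2}\to0 .$$

The first limit makes the bias negligible. The second gives Lindeberg's condition conditionally on the panel, so $\sum_tw_t\epsilon_{Y,t}/(\sigma|w|_2)$ is asymptotically standard normal.

It remains to show that $\hat\sigma\to\sigma$ in probability. Pairing periods within the cells of any fixed grid on $[-1,1]^d$ leaves only a bounded number unmatched. By Lemma B.3, the average of $\|\bar V_t-\bar V_u\|$ over the optimal pairs therefore tends to zero. By (11), so does the average of $|x_t-x_u|$, and hence so does the average squared difference between the means of $Y_t$ and $Y_u$. Given the panel, the differences $\epsilon_{Y,t}-\epsilon_{Y,u}$ over the pairs are i.i.d. with mean zero and variance $2\sigma^2$. The law of large numbers and the Cauchy–Schwarz inequality give $\hat\sigma^2\to\sigma^2$ in probability. ∎
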